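# The Price of a Synchronized Day in Large Global Markets: A Square-Root Law under Factor Structure and a Phase Transition without It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many synchronized daily returns can be produced from $T$ daily returns on $p$ assets whose markets close at different times. Log-prices are Brownian with an unknown constant covariance matrix, closing times are known, and the output must be close in total variation to a synchronized sample. In a global and national factor model with strong global factors and independent country components of size $O(\sqrt p)$, the answer is of order $T/\sqrt p$. An explicit procedure attains this order and no procedure exceeds it, while ordinary lower-frequency returns give at most order $(T/p)^{2/3}$. When covariances within continents are unrestricted and canonical correlations between continents stay away from one, there is a phase transition in the dimension. The answer is of order $T$ if $p$ is at most a small multiple of $T$. It is of order $T^{4/5}k^{-1/5}$ if every continent has at least $(1+\epsilon)T$ assets, where $k$ bounds the rank of the spillover blocks. In the latter regime, for two continents that are large relative to $k$, we find the exact limit of the optimal error.

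**Key words:** High-dimensionality, international financial market, Le Cam deficiency, multi-level factor model, non-synchronized trading, Wishart distribution.

## 1 Introduction

Much of the inference used for large return panels is designed for synchronized observations. International data are not synchronized, because exchanges close at different hours. The usual response is to transform the data and then proceed as if they were. Weekly returns are the most common transformation, and model-based ones were proposed by Burns, Engle and Mezrich (1998) and Audrino and Bühlmann (2004).

Choi and Kim (2023) stress that lowering the frequency discards information. Their Structured-POET estimator of a large covariance matrix uses daily returns within continents and $d$-day returns for the low-rank spillover blocks between continents. Under Brownian prices, individual covariances can also be recovered by adding leads and lags (Scholes and Williams, 1977; Hayashi and Yoshida, 2005). These methods each repair one estimator. They do not say how much of the loss is inevitable if the data themselves are to be repaired, so that every synchronized method can be applied afterwards.

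We study this question through Le Cam's (1964) deficiency: what is the largest $n$ for which some randomized transformation turns $T$ non-synchronized days into $n$ synchronized days? Under Brownian prices we obtain three answers.

First, consider the global and national factor model with strong global factors and independent country components of size $O(\sqrt p)$. One synchronized day then costs order $\sqrt p$ observed days (Theorem 3.1). The optimal procedure also mixes two frequencies. It learns factor-mimicking portfolios from daily returns and uses them to correct tapered $d$-day returns.

Second, suppose covariances within continents are unrestricted and canonical correlations between continents stay away from one. If $p\le cT$, a synchronized day has a constant price, with exponentially small error (Theorem 3.2).

Third, in the same class, this collapses once each continent has at least $(1+\epsilon)T$ assets. No transformation, however nonlinear, then improves in order on a fixed low-frequency filter (Theorem 3.3).

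The closest comparison of experiments that we know is by Bibinger, Hautsch, Malec and Reiß (2014). They show that non-synchronicity is asymptotically negligible in fixed dimension under microstructure noise. Our second result needs a way to change the covariance of a Gaussian sample with a sample size linear in $p$. The nearest published construction, due to Brennan and Bresler (2020), inverts a covariance and needs a sample size at least cubic in $p$.

Several ingredients have precedents. Lou, Bresler and Pananjady (2024, 2025) build reductions from unbiased signed kernels for location models. Koltchinskii (2021) inverts the Wishart operator to reduce bias, and Guionnet and Maurel-Segala (2006) obtain convergent expansions for matrix integrals. The square-root information bound in Lemma A.1 is of the type found by Gloter and Jacod (2001). Lemma A.3 is an invariance argument in the spirit of Hunt and Stein. The shuffling in Theorem 3.3 is related to sample amplification (Axelrod et al., 2024).

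Section 2 gives the model and the procedure, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

## 2 Model Setup and Synchronization Procedure

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Non-Synchronized Observations

There is a fixed number $S\ge2$ of continents, with fixed and known closing times $0\le\delta_1<\dots<\delta_S<1$. Continent $s$ has $p_s$ assets, and $p=\sum_sp_s$. The log-price $X=(X^1,\dots,X^S)$ is a driftless Brownian motion with covariance $\Sigma=(\Sigma_{sq})\succ0$. We observe
$$
y_t^s=X^s(t+\delta_s)-X^s(t-1+\delta_s),\qquad t=1,\dots,T .
$$
The correlations of $d$-day returns are the synchronized ones multiplied by $1-|\delta_s-\delta_q|/d$. Hence the Lipschitz condition of Choi and Kim (2023) holds with exponent one.

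Let $P_\Sigma$ be the law of the data, and let $Q_\Sigma=\mathcal N(0,\Sigma)^{\otimes n}$ be the law of $n$ synchronized days. For a class $\mathcal C$ of covariance matrices, define
$$
\Delta(\mathcal C)=\inf_{\mathsf K}\ \sup_{\Sigma\in\mathcal C}\ \mathrm{TV}(\mathsf KP_\Sigma,Q_\Sigma),
$$
where $\mathsf K$ ranges over all Markov kernels. This quantity is nondecreasing in $n$. If it is small, any test, confidence set or portfolio rule designed for $n$ synchronized days can be run on the output with almost the same distribution.

The global and national factor model is
$$
\Sigma=BB'+\Psi,\qquad X=BG+U .
$$
Here $G$ is a standard $k$-dimensional Brownian motion of global factors. The independent Brownian motion $U$ has covariance $\Psi$ and collects national factors and idiosyncratic terms. We write $B_s,\Psi_s$ for the parts belonging to continent $s$, and $B_l,\Psi_l$ for those of country $l$.

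### 2.2 Synchronization Procedure

For $d\ge3$, define the tapered $d$-day returns
$$
\tilde y_j=\sqrt{2/d}\,\sum_{i=1}^{d-1}\sin(\pi i/d)\,y_{(j-1)d+i}.
$$
The weights form a sine taper (Riedel and Sidorenko, 1995). Their squares sum to one, and their lag-one products sum to $\cos(\pi/d)$. Different $j$ involve disjoint time intervals. Thus the $\tilde y_j$ are i.i.d. $\mathcal N(0,\Sigma_d)$, where
$$
(\Sigma_d)_{sq}=\kappa_{sq}\Sigma_{sq},\qquad \kappa_{sq}=1-|\delta_s-\delta_q|\{1-\cos(\pi/d)\}.
$$
Let $\mathcal D$ multiply the $(s,q)$ block of a matrix by $\kappa_{sq}^{-1}-1=O(d^{-2})$. Then $\Sigma=\Sigma_d+\mathcal D(\Sigma_d)$.

Take four stretches of $\lfloor T/5\rfloor$ days, separated by at least one day so that they are independent. Set $d=\lfloor T/(5n)\rfloor$.

1. Within each continent, assign the countries independently and uniformly to three groups. For each group $g$, let $V_g$ contain the $k$ leading eigenvectors of its daily sample covariance matrix on the first stretch. Define the factor proxy $x_t^g=p^{-1/2}V_g'y_t^g$.

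2. Let $[a,b]$ be the average of $a_tb_t'$ over the second stretch. For country $l$, let $g$ and $h$ be the two groups of its continent that do not contain it, and put
$$
\widehat\Psi_l=[y^l,y^l]-[y^l,x^h]\,[x^g,x^h]^{-1}[x^g,y^l].
$$
Let $\widehat\Psi_s$ be the block diagonal matrix of these estimates. With $x$ any one proxy from another continent, put
$$
\widehat B_s=[y^s,x],\qquad \widehat A_s=\widehat\Psi_s^{-1}\widehat B_s(\widehat B_s'\widehat\Psi_s^{-1}\widehat B_s)^{-1}.
$$
Write $\widehat{\mathbf A}=\mathrm{diag}(\widehat A_1,\dots,\widehat A_S)$ and $\widehat{\mathbf B}=\mathrm{diag}(\widehat B_1,\dots,\widehat B_S)$.

3. Form $n$ tapered returns on the third stretch, and let $\widehat\Omega_d$ be the average of $\widehat{\mathbf A}'\tilde y_j\tilde y_j'\widehat{\mathbf A}$. Using the principal square root, put
$$
\widehat H=\{I+\mathcal D(\widehat\Omega_d)\widehat\Omega_d^{-1}\}^{1/2},\qquad \widehat J=I+\widehat{\mathbf B}(\widehat H-I)\widehat{\mathbf A}' .
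$$

4. Form $n$ tapered returns on the fourth stretch and output $\widehat J\tilde y_1,\dots,\widehat J\tilde y_n$.

If an inverse or a root is undefined, output zeros.

**Remark 2.1.** Step 2 uses instrumental variables, as in Madansky (1964). This avoids the bias that principal components inherit from national factors. The procedure takes $k$ as known and runs in polynomial time.

## 3 Asymptotic Properties

Unless stated otherwise, limits are taken as $n,T\to\infty$. For fixed $k$ and $K$, let $\mathcal F$ be the class of factor models satisfying the following conditions.

**Assumption 3.1.**

(i) $\Psi$ is block diagonal with respect to a known partition of the continents into countries, each with at most $K\sqrt p$ assets.

(ii) The diagonal entries of $\Sigma$ are at most $K$, and $\lambda_{\min}(\Psi)\ge1/K$.

(iii) $\lambda_{\min}(B_s'\Psi_s^{-1}B_s)\ge p/K$ for every $s$.

**Remark 3.1.** Condition (i) allows any number of national factors and any idiosyncratic correlation within a country, but no idiosyncratic correlation across countries. Condition (iii) says that the global factors remain pervasive in each continent after national risk is hedged.

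**Theorem 3.1.** Let $p\to\infty$.

(i) If $n\sqrt p/T\to0$, the output of the procedure in Section 2.2 is within $o(1)$ of $Q_\Sigma$ in total variation, uniformly over $\mathcal F$.

(ii) If $n\sqrt p/T\to\infty$ and some member of $\mathcal F$ satisfies Assumption 3.1(iii) with $2p/K$ in place of $p/K$, then $\Delta(\mathcal F)\to1$.

**Remark 3.2.** Consider a portfolio that is long a global factor in one continent and short the same factor in another, with the weights $A_s$ of Section A.1. Its synchronized variance is of order $1/p$. Ordinary $d$-day returns, divided by $\sqrt d$, add $2|\delta_s-\delta_q|/d$ to this variance. Tapered returns add $2(1-\kappa_{sq})$. By fact (F1) in the Appendix, the first two rows below are therefore necessary conditions for vanishing error. The last row is Theorem 3.1.

| Transformation | Window | Synchronized days |
|---|---|---|
| Ordinary $d$-day returns | $d\gg p\sqrt n$ | $n\ll(T/p)^{2/3}$ |
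| Tapered returns | $d\gg\sqrt p\,n^{1/4}$ | $n\ll(T/\sqrt p)^{4/5}$ |
| Procedure of Section 2.2 | $d\gg\sqrt p$ | $n\ll T/\sqrt p$ |

Particular tasks can be much easier than synchronization. Lead-lag estimators recover each entry of $\Sigma$ at rate $T^{-1/2}$. The obstruction in part (ii) is the hedge ratio between continents, which synchronized data reveal far more accurately.

To see what the factor structure contributes, we now keep only the low rank of the spillover blocks. For $\rho\in[1/2,1)$, let $\mathcal U=\mathcal U(k,\rho)$ be the class of all $\Sigma\succ0$ with
$$
\mathrm{rank}(\Sigma_{sq})\le k\quad(s\ne q),\qquad \Sigma\succeq(1-\rho)\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{SS}).
$$
For $S=2$, the second condition says that all canonical correlations are at most $\rho$. Both $k$ and $\rho$ may vary with $T$, and $\mathcal F\subset\mathcal U(k,1-c/p)$. Put $T_\rho=T\sqrt{1-\rho}$.

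**Theorem 3.2.** There are constants $c,C>0$, depending only on $S$, such that for all $n,p,T,k,\rho$,
$$
\max(n,p)\le cT_\rho\quad\Longrightarrow\quad\Delta(\mathcal U)\le Ce^{-c\max(n,p)}.
$$
In every dimension, $\Delta(\mathcal U)\to1$ if $n/T_\rho\to\infty$.

A plug-in correction is not accurate enough for this result, since all $np$ output entries must have the right joint law. We use the following finite-sample statement instead. The map $L$ need not preserve positivity, so it can subtract unknown noise or amplify unknown correlations.

**Proposition 3.1.** There are universal constants $c,C>0$ with the following property. Let $p\le N\le cm$ and $\tau=\sqrt{2N/m}$. Let $L$ be a known linear map on symmetric $p\times p$ matrices such that $L$ and its adjoint have norm at most 3 with respect to $\|\cdot\|$. Then one Markov kernel maps $\mathcal N(0,I+\tau A)^{\otimes m}$ to within $Ce^{-cN}$ of $\mathcal N(0,I+\tau L(A))^{\otimes N}$ in total variation, for every symmetric $A$ with $\|A\|\le10$.

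With more assets than days, the answer changes.

**Theorem 3.3.** Suppose that $k\le\min_sp_s$ and $\min_sp_s\ge(1+\epsilon)T$ for a fixed $\epsilon>0$. Let $n_*=T_\rho^{4/5}k^{-1/5}$.

(i) If $n/n_*\to0$, then $\Delta(\mathcal U)\to0$, and tapered returns achieve this. If $n/n_*\to\infty$, then $\Delta(\mathcal U)\to1$.

(ii) Let $S=2$, $\delta=\delta_2-\delta_1$ and $k=o(\min_sp_s)$. If
$$
\mu_T:=\frac{\pi^2}{6}\,\delta(1-\delta)\,\frac{\rho\sqrt{1+\rho^2}}{1-\rho^2}\,\frac{\sqrt k\,n^{5/2}}{T^2}\ \longrightarrow\ \mu\in(0,\infty),
$$
then $\Delta(\mathcal U)\to2\Phi(\mu/2)-1$. The limit is attained by a fixed linear filter followed by a random shuffle.

**Remark 3.3.** For fixed $\rho$ and continents of comparable size, the transition occurs at $p\asymp T$. With no rank restriction, changing $p/T$ by a constant factor reduces the number of synchronized days from order $T$ to order $T^{3/5}$. For $1-\rho\asymp1/p$ and fixed $k$, Theorem 3.3 gives order $(T/\sqrt p)^{4/5}$, compared with $T/\sqrt p$ in Theorem 3.1. This gap is the value of the structure within continents.

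The lower bound in Theorem 3.3 uses ill-conditioned matrices. The loss of a constant price does not depend on them.

**Proposition 3.2.** Let $S=2$. Let $\mathcal W$ consist of the matrices that equal the identity, except that the covariance vector $\beta$ between continent 1 and the first asset of continent 2 is arbitrary with $\|\beta\|\le1/2$. If $p_1/T\to\infty$ and $n\gg T^{4/5}+T(T/p_1)^{1/4}$, then $\Delta(\mathcal W)\to1$.

## 4 Conclusion

Under Brownian prices, the loss from non-synchronized closing times can be measured as an exchange rate between observed and synchronized days. In the factor model of Assumption 3.1, this rate is of order $\sqrt p$. Without structure within continents, and for fixed $\rho$, it is constant when $p\le cT$ and polynomial in $T$ when every continent has at least $(1+\epsilon)T$ assets.

We have not determined the rate for $\mathcal U$ in the range $T_\rho\lesssim p\lesssim T$, which is wide when $\rho\to1$. We also do not claim that the kernel of Proposition 3.1 can be computed efficiently. Larger countries and time-varying volatility remain to be studied.

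## Appendix: Proofs

We use three standard facts.

**(F1)** $\mathrm{TV}(\mathcal N(0,V_1),\mathcal N(0,V_2))$ lies between $1/100$ and $3/2$ times $\min\{1,\|V_1^{-1/2}V_2V_1^{-1/2}-I\|_F\}$ (Devroye, Mehrabian and Reddad, 2018).

**(F2)** The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie in $\sqrt b\pm(\sqrt a+h)$. Each of the two bounds fails with probability at most $e^{-h^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $V\succeq V_0$, a centered ball has no more mass under $\mathcal N(a,V)$ than under $\mathcal N(0,V_0)$ (Anderson, 1955).

### A.1 A Bound for All Procedures

In a factor model, put $A_s=\Psi_s^{-1}B_s(B_s'\Psi_s^{-1}B_s)^{-1}$. Then $A_s'y_t^s$ is the factor return plus independent noise with covariance $(B_s'\Psi_s^{-1}B_s)^{-1}$.

**Lemma A.1.** Let $k$ be fixed and let $\Psi$ be block diagonal over continents. Suppose that the eigenvalues of $B_s'\Psi_s^{-1}B_s$ are of exact order $1/\nu$ for $s=1,2$, where $\nu\le1$. Let $\mathcal C$ be the family obtained by replacing $B_1$ with $\theta B_1$, $\theta\in[3/4,1]$. If $n/(T\sqrt\nu)\to\infty$, then $\Delta(\mathcal C)\to1$.

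*Proof.* Enlarge the data by revealing $G$ at all closing times of continents $2,\dots,S$. Those continents then carry no information on $\theta$, and the series $A_1'y_t^1$ is conditionally sufficient.

Given the revealed values, the vectors $G(t+\delta_1)$ have independent Brownian bridge errors with a fixed variance $v>0$. So the series is conditionally Gaussian, with mean $\theta a$, where $Eaa'\preceq I$, and with covariance
$$
V_\theta=\theta^2v\,D\otimes I_k+I_T\otimes(B_1'\Psi_1^{-1}B_1)^{-1}.
$$
Here $D$ is the tridiagonal matrix with entries $-1,2,-1$. Its eigenvalues are $4\sin^2\{\pi j/(2T+2)\}$. Since $0\preceq\partial_\theta V_\theta\preceq2V_\theta/\theta$, the Fisher information is at most
$$
\mathrm{tr}\,V_\theta^{-1}+CT\le C\sum_{j\ge1}\frac1{\nu+j^2/T^2}+CT\le\frac{CT}{\sqrt\nu}.
$$

With synchronized data, regress the first coordinate of $A_1'y^1$ on that of $A_2'y^2$. The slope is a known multiple of $\theta$, and the residual variance is $O(\nu)$. Thus $\theta$ can be estimated with error $O_P(\sqrt{\nu/n})$.

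Fix $M$, and take $M$ values of $\theta$ with spacing $h$, where $\sqrt{\nu/n}\ll h\ll\min\{1,(\sqrt\nu/T)^{1/2}\}$. The $M$ laws of the data are within $o(1)$ of each other, while the $M$ targets concentrate on disjoint sets. Hence $\Delta\ge1-1/M-o(1)$ for every $M$. ∎

### A.2 Proof of Theorem 3.1

Part (ii) is Lemma A.1 with $\nu=1/p$. For part (i), we argue along an arbitrary sequence in $\mathcal F$. Put
$$
\omega=p^{1/4}T^{-1/2}\le n^{-1/2},\qquad\eta=p/d^2\to0 .
$$

**Step 1: the proxies.** Assumption 3.1 gives $B_s'B_s\succeq cpI$, $\|B_l\|_F^2\le C\sqrt p$ and $\|\Psi\|\le C\sqrt p$. Since $\sum_l\|B_l\|_F^4=O(p^{3/2})$, Chebyshev's inequality gives $B_g'B_g=B_s'B_s/3+o_P(p)$ for each group $g$ of continent $s$.

The sample covariance of the group has Frobenius error $O_P(p/\sqrt T)$, so it equals $B_gB_g'+o_P(p)$ in operator norm. By the Davis–Kahan theorem, with probability tending to one,
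$$
x_t^g=O_g\,g_t+e_t^g,\qquad\|\mathrm{cov}(e_t^g)\|\le Cp^{-1/2}.
$$
Here $g_t$ is the continent's factor return, $O_g=p^{-1/2}V_g'B_g$ has singular values of exact order one, and the noises of different groups are independent. We condition on this event and on Step 1 of the procedure.

**Step 2: the portfolios.** Put $r^g=y^l-B_lO_g^{-1}x^g$, and define $r^h$ likewise. Direct substitution gives
$$
\widehat\Psi_l=[r^g,r^h]-[r^g,x^h][x^g,x^h]^{-1}[x^g,r^h].
$$
The population values of $[r^g,r^h]$, $[r^g,x^h]$, $[x^g,r^h]$ and $[x^g,x^h]$ are $\Psi_l$, $0$, $0$ and $O_gO_h'$.

Because $\|B_l\|^2\|\mathrm{cov}(e^g)\|=O(1)$, the Gaussian vector $(\Psi_l^{-1/2}r^g,\Psi_l^{-1/2}r^h,x^g,x^h)$ has bounded covariance. Its dimension is $O(\sqrt p)$. Fact (F2) with $h\asymp p^{1/4}$ and a union bound over countries give
$$
\|\Psi_s^{-1/2}\widehat\Psi_s\Psi_s^{-1/2}-I\|=O_P(\omega).
$$

Next, $\widehat B_s=B_s[g,x]+[u^s,x]$, where $u^s_t$ is the return of $U^s$. The matrix $[g,x]$ is within $o_P(1)$ of $(1-|\delta_s-\delta_q|)O'$, where $q$ is the continent of the proxy $x$ and $O$ is its loading matrix. Since $u^s$ is independent of $x$, we have $\|\Psi_s^{-1/2}[u^s,x]\|=O_P(\sqrt{p/T})$.

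For the rest of the proof, change coordinates so that $\Psi=I$. The singular values of $B_s$ are then of exact order $\sqrt p$, and $A_s=B_s(B_s'B_s)^{-1}$. The preceding bounds show that the column spaces of $\widehat A_s$ and $\widehat B_s$ are within angle $O_P(\omega)$ of that of $B_s$.

The matrix $\widehat J$ is unchanged if $(\widehat A_s,\widehat B_s)$ is replaced by $(\widehat A_sR_s,\widehat B_sR_s'^{-1})$ with $R_s$ invertible. We may therefore normalize so that $\widehat A_s'B_s=\widehat A_s'\widehat B_s=I$. Then
$$
(\widehat A_s-A_s)'B_s=0,\qquad\|\widehat A_s-A_s\|=O_P(\omega/\sqrt p),\qquad\|\widehat B_s-B_s\|=O_P(\omega\sqrt p).\tag{A.1}
$$

**Step 3: the oracle correction.** Let $\mathbf A=\mathrm{diag}(A_s)$, $\mathbf B=\mathrm{diag}(B_s)$, $\Omega=\mathbf A'\Sigma\mathbf A$ and $\Omega_d=\mathbf A'\Sigma_d\mathbf A$. Then
$$
\Sigma=\mathbf B\Omega\mathbf B'+(I-\mathbf{BA}'),\qquad\Sigma_d=\mathbf B\Omega_d\mathbf B'+(I-\mathbf{BA}'),
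$$
where $\mathbf{BA}'$ is an orthogonal projection. Also $(c/p)I\preceq\Omega_d\preceq CI$. Hence $E=\Omega_d^{-1/2}\mathcal D(\Omega_d)\Omega_d^{-1/2}$ has norm $O(\eta)$. Put
$$
H=\Omega_d^{1/2}(I+E)^{1/2}\Omega_d^{-1/2},\qquad J=I+\mathbf B(H-I)\mathbf A'.
$$
Then $H\Omega_dH'=\Omega$, and so $J\Sigma_dJ'=\Sigma$.

**Step 4: the feasible correction.** By (A.1), $\widehat{\mathbf A}'\Sigma_d\widehat{\mathbf A}=\Omega_d+O_P(\omega^2/p)$. Thus $\Omega_d^{-1/2}\widehat\Omega_d\Omega_d^{-1/2}=I+O_P(n^{-1/2})$, and
$$
\widehat E:=\Omega_d^{-1/2}\mathcal D(\widehat\Omega_d)\widehat\Omega_d^{-1}\Omega_d^{1/2}=E+O_P(\eta n^{-1/2}).
$$
We have $\widehat H=\Omega_d^{1/2}(I+\widehat E)^{1/2}\Omega_d^{-1/2}$. The binomial series gives
$$
\|\Omega_d^{-1/2}(\widehat H-H)\Omega_d^{1/2}\|=O_P(\eta n^{-1/2}),\qquad\|(\widehat H-I)\Omega_d^{1/2}\|\le C\|\Omega_d^{1/2}\widehat E\|=O_P(\sqrt p/d^2).
$$
Moreover, $\|\Sigma^{-1/2}\|\le1$, $\|\Sigma^{-1/2}\mathbf B\Omega_d^{1/2}\|=O(1)$ and $\|\Omega_d^{-1/2}\widehat{\mathbf A}'\Sigma_d^{1/2}\|=O_P(1)$. By (A.1), $\|\Omega_d^{-1/2}(\widehat{\mathbf A}-\mathbf A)'\Sigma_d^{1/2}\|=O_P(\omega)$. Apply these bounds to the three terms of
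$$
\widehat J-J=(\widehat{\mathbf B}-\mathbf B)(\widehat H-I)\widehat{\mathbf A}'+\mathbf B(\widehat H-H)\widehat{\mathbf A}'+\mathbf B(H-I)(\widehat{\mathbf A}-\mathbf A)'.
$$
They give $\|\Sigma^{-1/2}(\widehat J-J)\Sigma_d^{1/2}\|=O_P(\eta n^{-1/2})$. This matrix has bounded rank, and $\Sigma^{-1/2}J\Sigma_d^{1/2}$ is orthogonal. Therefore
$$
\|\Sigma^{-1/2}\widehat J\Sigma_d\widehat J'\Sigma^{-1/2}-I\|_F=O_P(\eta n^{-1/2}).
$$
Given $\widehat J$, the $n$ outputs are i.i.d. Gaussian. By (F1), their conditional distance from $Q_\Sigma$ is $O_P(\eta)=o_P(1)$. Bounded convergence completes the proof. ∎

### A.3 Proof of Proposition 3.1

We construct the kernel as a formal power series in $\tau$, and then show that truncating it at order $N$ costs an exponentially small error. A formal series will be called tame if its coefficients obey dimension-free bounds, as follows.

Let $\mathbb V$ be a product of at most three spaces, each being either $\mathbb R^{p\times N}$ or the symmetric $p\times p$ matrices. Extend the trace inner product $\langle\cdot,\cdot\rangle$ bilinearly to complex matrices. Let $\|x\|$ be the largest operator norm of the components, so that $|\langle x,x'\rangle|\le3N\|x\|\|x'\|$. A random element $X$ of one component is *standard* if its density is proportional to $e^{-N\langle x,x\rangle/2}$. By (F2), $P(\|X\|>2+h)\le e^{-Nh^2/2}$.

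A formal series $f=\sum_{j\ge1}\tau^jf_j$ is *$K$-tame* if, for each $j\le N$, $f_j$ is a polynomial on $\mathbb V$ of degree at most $Kj$ with
$$
|f_j|\le NK^j,\qquad\|\nabla f_j\|\le K^j
$$
on the complex unit ball. We write $\bar f=\sum_{j\le N}\tau^jf_j$. "Tame" means $K$-tame for a universal $K$.

Suppose a vector-valued polynomial $g$ of degree at most $\ell$ is bounded by $M$ on a complex ball of radius one. By the maximum principle, it is bounded by $MR^\ell$ on the concentric ball of radius $R\ge1$. Cauchy's estimate with $R=1+1/\ell$ then gives, on the original ball,
$$
\|Dg(x)[h]\|\le e\ell M\|h\|.\tag{A.2}
$$

**Lemma A.2.** Let $f(y,x)$ be tame and let $X$ be standard in the last component. Define the formal series $v(y)=N^{-1}\log E\,e^{Nf(y,X)}$.

(i) The series $v$ is tame.

(ii) If $f$ has real coefficients, then for $0<\tau\le c$ and real $y$ with $\|y\|\le20$,
$$
E\big[e^{N\bar f(y,X)};\ \|X\|\le5\big]=e^{N\bar v(y)}\{1+O(e^{-cN})\}.
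$$

*Proof.* Let $(X_a)_{0\le a\le1}$ be a Brownian motion in the last component with $X_1$ standard. For $\xi\in\mathbb V$, define formally $v(a,\xi)=N^{-1}\log E\,e^{Nf(\xi+X_1-X_a)}$. Its $j$th coefficient has degree at most $Kj$ in $\xi$. With $\nabla_x$ and $\mathrm{Lap}_x$ acting on the last component,
$$
\partial_av+\tfrac1{2N}\mathrm{Lap}_xv+\tfrac12\langle\nabla_xv,\nabla_xv\rangle=0,\qquad v(1,\cdot)=f.\tag{A.3}
$$
Itô's formula gives
$$
v_j(a,\xi+X_a)=E\Big[f_j(\xi+X_1)+\tfrac12\sum_{i=1}^{j-1}\int_a^1\langle\nabla_xv_i,\nabla_xv_{j-i}\rangle(b,\xi+X_b)\,db\ \Big|\ X_a\Big].\tag{A.4}
$$

For $j\le N$, let $M_j(a)$ be the $L^{N/j}$ norm of $\sup_{\|\xi\|\le1}\|\nabla v_j(a,\xi+X_a)\|$. The $L^{KN}$ norm of $1+\|X_1\|$ is bounded by a constant. Hence the corresponding $L^{N/j}$ norm for $\nabla f_j(\xi+X_1)$ is at most $K_1^j$. Differentiate (A.4), and use (A.2) with the inequalities of Jensen, Minkowski and Hölder:
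$$
M_j(a)\le K_1^j+eKj\sum_{i=1}^{j-1}\int_a^1M_i(b)M_{j-i}(b)\,db .
$$
Since $\sum_ii^{-2}(j-i)^{-2}\le7j^{-2}$, induction on $j$ yields
$$
M_j(a)\le2j^{-2}(4K_1)^je^{28eKj(1-a)}.
$$
At $a=0$, this bounds $\nabla v_j(0,\cdot)$ by $C^j$ on the unit ball. Starting the Brownian motion at any later time gives the same bound for every $\nabla v_j(a,\cdot)$. Equation (A.4) then gives $|v_j|\le NC^j$. This proves (i).

For (ii), take $\tau$ small. On the ball of radius 20, $\|\nabla\bar v(a,\cdot)\|\le1$, and $\bar v$ solves (A.3) with terminal value $\bar f$ and residual $O(N^34^{-N})$. Let
$$
\mathcal E=\Big\{\sup_a\|X_a\|<14,\ \|X_1\|\le5\Big\}.
$$
Stop $X$ when its norm reaches 14. By Itô's formula and Girsanov's theorem,
$$
E\big[e^{N\bar f(y,X_1)};\mathcal E\big]=e^{N\bar v(y)}\,\widetilde P(\mathcal E)\,\{1+O(e^{-cN})\},
$$
where under $\widetilde P$ the process has drift $\nabla_x\bar v$, of norm at most one, until it is stopped.

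Lévy's inequality gives $P(\sup_a\|X_a\|>4)\le2e^{-2N}$. Hence $\widetilde P(\mathcal E)\ge1-2e^{-2N}$. Finally, the bridge $X_a-aX_1$ is independent of $X_1$ and stays in the ball of radius 8 with probability at least $1-2e^{-2N}$. Replacing $\mathcal E$ by $\{\|X_1\|\le5\}$ therefore changes the expectation by a factor $1+O(e^{-2N})$. ∎

**Step 1: the densities.** Write the target sample as $\sqrt N z$, with $z\in\mathbb R^{p\times N}$. The density of $z$ relative to the standard law is $e^{Nf(z,A)}$, where
$$
f(z,A)=-\tfrac12\log\det(I+\tau L(A))-\tfrac12\mathrm{tr}\,z'\{(I+\tau L(A))^{-1}-I\}z .
$$
Write the sample covariance of the source as $I+\tau Y$. Then $Y$ has the law of
$$
A\oplus X:=A+(I+\tau A)^{1/2}X(I+\tau A)^{1/2},
$$
where $I+\tau X$ is a sample covariance of $m=2N/\tau^2$ standard normal vectors. On $\{I+\tau X\succ0\}$, the density of $X$ relative to the standard law is proportional to $e^{Nw(X)}$, with
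$$
w(X)=\tau^{-2}\{\log\det(I+\tau X)-\tau\,\mathrm{tr}X\}+\tfrac12\mathrm{tr}X^2-\tfrac{p+1}{2N}\log\det(I+\tau X).
$$
With $\mathrm i=\sqrt{-1}$, also define
$$
w^*(X)=\tau^{-2}\{\mathrm i\tau\,\mathrm{tr}X-\log\det(I+\mathrm i\tau X)\}+\tfrac12\mathrm{tr}X^2,\qquad X^*=-\mathrm iX(I+\mathrm i\tau X)^{-1}.
$$

The functions $f,w,w^*$ vanish at $\tau=0$, and their $j$th Taylor coefficients have degree at most $j+2$. For small complex $\tau$ and on any fixed ball, they are holomorphic, bounded by $CN$, and have gradients bounded by $C$. For $f$, this uses the bounds on $L$ and its adjoint. By Cauchy's estimate they are tame, and on such a ball they differ from their truncations by $O(N2^{-N})$.

The same holds for $\bar g(z,A\oplus X)$ and $\bar g(z,A\oplus X^*)$ whenever $g$ is tame, with degrees $O(j)$. Indeed, the $j$th coefficient of either inner map is a combination of products of $j+1$ factors from $\{A,X\}$, with total weight at most $C^{j+1}$. So for small $\tau$ these maps and the adjoints of their derivatives are bounded, and the chain rule applies.

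**Step 2: formal inversion.** For a formal series $h$ with polynomial coefficients, and with $X$ now standard, put
$$
\mathcal Th(A)=\frac{E\,e^{Nw(X)}h(A\oplus X)}{E\,e^{Nw(X)}},\qquad\mathcal Rh(A)=\frac{E\,e^{Nw^*(X)}h(A\oplus X^*)}{E\,e^{Nw^*(X)}}.
$$
We claim that $\mathcal{TR}$ is the identity.

Let $F$ be a polynomial on symmetric matrices. Let $F_\alpha(V)$ be its mean at a Wishart matrix with $2\alpha$ degrees of freedom and mean $V$. This is a polynomial in $V$ and $1/\alpha$. If $W$ is such a Wishart matrix with mean $I$, then
$$
E\big[e^{-\mathrm i\alpha\,\mathrm{tr}HW}F(W)\big]=\det(I+\mathrm iH)^{-\alpha}F_\alpha\big((I+\mathrm iH)^{-1}\big).
$$
For large $\alpha$, invert this Fourier transform at $W=I$ and divide by the same identity for $F=1$. Applying the result to $F(V^{1/2}\cdot V^{1/2})$ gives
$$
F(V)=\frac{\int e^{\mathrm i\alpha\,\mathrm{tr}H}\det(I+\mathrm iH)^{-\alpha}F_\alpha\big(V^{1/2}(I+\mathrm iH)^{-1}V^{1/2}\big)\,dH}{\int e^{\mathrm i\alpha\,\mathrm{tr}H}\det(I+\mathrm iH)^{-\alpha}\,dH}.
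$$

Set $\alpha=N/\tau^2$, $V=I+\tau A$ and $H=\tau X$. Expand by Laplace's method as $\tau\downarrow0$, with $N,p,A$ fixed. The tails are controlled by $|\det(I+\mathrm i\tau X)|^{-\alpha}\le(1+\tau^2\|X\|_F^2)^{-N/(2\tau^2)}$. For $h(A)=F(I+\tau A)$, the expansion of $F_\alpha(V)$ is $\mathcal Th$, and the last display becomes $h=\mathcal{RT}h$.

Taking $F$ homogeneous in $V-I$ and dividing by a power of $\tau$ shows that $\mathcal{RT}$ is the identity. The leading term of $\mathcal T$ is a Gaussian convolution, which is a bijection on polynomials. So $\mathcal T$ is invertible, and the claim follows.

Now define $u(z,\cdot)=N^{-1}\log\mathcal R\,e^{Nf(z,\cdot)}$. It is tame by Lemma A.2(i). It is real because $X\mapsto-X$ conjugates the integrands. Integration over a standard $z$ commutes with $\mathcal R$, and $E_ze^{Nf}=1$. Hence, as formal series,
$$
E_z\,e^{Nu(z,Y)}=1,\qquad\mathcal T\,e^{Nu(z,\cdot)}=e^{Nf(z,\cdot)}.\tag{A.5}
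$$

**Step 3: the kernel.** If $\|Y\|\le20$, draw $z$ with density proportional to $e^{N\bar u(z,Y)}1\{\|z\|\le5\}$ relative to the standard law, and output $\sqrt Nz$. Otherwise output zero. By Lemma A.2(ii) and the first identity in (A.5), the normalizing constant is $1+O(e^{-cN})$.

By (F2), the Wishart variable $X$ of Step 1 satisfies $\|X\|\le5$ with probability $1-O(e^{-cN})$. On this event $\|Y\|\le20$. So for $\|z\|\le5$, the output density is at least
$$
\{1-O(e^{-cN})\}\,\frac{E[e^{Nw(X)+N\bar u(z,A\oplus X)};\|X\|\le5]}{E[e^{Nw(X)};\|X\|\le5]},
$$
with $X$ standard. Truncate both exponents at order $N$ and apply Lemma A.2(ii) to both expectations. By the second identity in (A.5), the ratio is $e^{Nf(z,A)}\{1+O(e^{-cN})\}$. The target gives mass $1-O(e^{-cN})$ to $\{\|z\|\le5\}$, which proves the proposition. The kernel depends measurably on $L$. ∎

### A.4 Proof of Theorem 3.2

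Let $\Pi_s$ be the coordinate projection on continent $s$. For $\Sigma\in\mathcal U$ we have $\Pi_s\Sigma\Pi_s\preceq\Sigma/(1-\rho)$, so
$$
\|\Sigma^{-1/2}\Pi_s\Sigma^{1/2}\|^2\le(1-\rho)^{-1}.\tag{A.6}
$$
Take $d=\lceil C_0(1-\rho)^{-1/2}\rceil$ with $C_0$ large. Then (A.6) gives $\Sigma/2\preceq\Sigma_d\preceq2\Sigma$. Put $N=\max(n,p)$, $m=\lfloor T/(2d)\rfloor\asymp T_\rho$ and $\tau=\sqrt{2N/m}$. The number $\tau$ is small when $c$ is small.

Let $\widetilde\Sigma$ be the sample covariance of the first $m$ tapered returns. By (F2), except with probability $2e^{-N/2}$,
$$
\widetilde\Sigma^{-1/2}\Sigma_d\widetilde\Sigma^{-1/2}=I+\tau A\quad\text{with }\|A\|\le10 .
$$
On this event, $H_s=\widetilde\Sigma^{-1/2}\Pi_s\widetilde\Sigma^{1/2}$ satisfies $\|H_s\|^2\le16/(1-\rho)$. Define the known linear map
$$
\mathcal M(A)=A+\sum_{s\ne q}(\kappa_{sq}^{-1}-1)H_sAH_q'.
$$
Then $\widetilde\Sigma^{-1/2}\Sigma\widetilde\Sigma^{-1/2}=\mathcal M(I+\tau A)$. For large $C_0$, both $\mathcal M$ and its adjoint are within $1/2$ of the identity map. Hence $L(A)=\mathcal M(I)^{-1/2}\mathcal M(A)\mathcal M(I)^{-1/2}$ and its adjoint have norm at most 3.

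Apply Proposition 3.1 to the next $m$ tapered returns multiplied by $\widetilde\Sigma^{-1/2}$. Multiply the output by $\widetilde\Sigma^{1/2}\mathcal M(I)^{1/2}$ and keep $n$ columns. If $L$ is undefined or violates the norm bound, output zeros. This proves the upper bound.

For the lower bound, let one asset in each of continents 1 and 2 have loading one on a common factor and idiosyncratic variance $\nu=(1-\rho)/\rho$. Let all other assets be independent. The family of Lemma A.1 then lies in $\mathcal U$, and $\nu\asymp1-\rho$. ∎

### A.5 Proof of Theorem 3.3

By (A.6) and the rank bound, $\|\Sigma^{-1/2}\Sigma_d\Sigma^{-1/2}-I\|_F\le C\sqrt k/\{(1-\rho)d^2\}$. With $d=\lfloor T/n\rfloor$, fact (F1) shows that tapered returns have error $O((n/n_*)^{5/2})$. This proves the first half of (i).

For the lower bounds we may take $S=2$, by making the other continents independent with a known law. The data are matrices $Y_s$ of size $p_s\times T$. A row of $Y_1$ and a row of $Y_2$ have cross-covariance $\Sigma_{ij}\Gamma$, where $\Gamma$ has $1-\delta$ on its diagonal and $\delta$ on its subdiagonal.

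Let $\gamma_1\ge\dots\ge\gamma_T$ be the singular values of $\Gamma$, and put $e_j=1-\gamma_j$ and $g_n=\sum_{j\le n}e_j$. The matrix $\Gamma'\Gamma$ is a negative rank-one perturbation of a tridiagonal Toeplitz matrix with eigenvalues $1-4\delta(1-\delta)\sin^2\{\pi j/(2T+2)\}$. Interlacing gives
$$
e_j\asymp j^2/T^2,\qquad g_n\sim\frac{\pi^2\delta(1-\delta)\,n^3}{6T^2}\quad\text{if }n=o(T).\tag{A.7}
$$
With $\theta_1=\rho/(1-\rho)$ and $\theta_2=\rho/(1+\rho)$, it follows that $\mu_T\sim g_n\{k(\theta_1^2+\theta_2^2)/(2n)\}^{1/2}$ when $n=o(T)$.

The next lemma uses $T$ assets in each continent to mask the others, and so reduces every kernel to a linear filter.

**Lemma A.3.** Let $\Sigma_0$ belong to $\mathcal U(k,\rho)$ for continents of sizes $p_1-T$ and $p_2-T$, and let $U=(U_1,U_2)$ have law $P_{\Sigma_0}$. For nonrandom $T\times n$ matrices $W_1,W_2$, write $UW=(U_1W_1,U_2W_2)$. For every open set $\mathcal O$,
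$$
\Delta(\mathcal U)\ge Q_{\Sigma_0}(\mathcal O)-\sup_WP(UW\in\mathcal O).
$$

*Proof.* By inner regularity, it suffices to replace $1_{\mathcal O}$ by a continuous function $\varphi$ with compact support and values in $[0,1]$.

In continent $s$, let the first $T$ assets be independent standard Brownian motions, with $T\times T$ return matrix $V_s$. Let the remaining returns be $M_sV_s+\sigma U_s$. The class $\mathcal U$ is invariant under invertible linear maps within continents, so this model lies in $\mathcal U$ for all matrices $M_s$ and all $\sigma>0$.

Take a kernel with error at most $\varepsilon$, and split its output in the same way into $Z_s^{a}$ and $Z_s^{b}$. Under the target, $R_s=\sigma^{-1}(Z_s^b-M_sZ_s^a)$ has joint law $Q_{\Sigma_0}$. Hence $E\varphi(R)\ge Q_{\Sigma_0}\varphi-\varepsilon$. This remains true when the entries of $M$ are independent $\mathcal N(0,\lambda)$ variables.

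The data are a function of $V$ and $\widetilde M_s=M_s+\sigma U_sV_s^{-1}$. As $\lambda\to\infty$, the total variation distance between the laws of $(U,V,\widetilde M)$ and $(U,V,M)$ tends to zero. Furthermore,
$$
R_s=\sigma^{-1}F_s+U_sW_s,\qquad F_s=Z_s^b-\widetilde M_sZ_s^a,\qquad W_s=V_s^{-1}Z_s^a .
$$
Thus, for any finite set of values of $\sigma$, a large $\lambda$ gives
$$
Q_{\Sigma_0}\varphi-\varepsilon\le E\varphi(F/\sigma+UW)+o(1),
$$
where $(F,W)$ is now independent of $U$ and has the same law for all these $\sigma$.

Average over $\sigma\in\{b,b^2,\dots,b^\ell\}$, and condition on $(F,W)$. At most one $\sigma$ has $\|F\|_F/\sigma\in(b^{-1/2},b^{1/2})$. If the ratio is smaller, uniform continuity lets us drop $F/\sigma$ at a cost that vanishes as $b\to\infty$. If it is larger, project on the direction of $F$. A normal variable with mean at least $b^{1/2}$ falls in a fixed bounded interval with probability $O(b^{-1/2})$, whatever its variance.

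Letting $\lambda$, then $b$, then $\ell$ tend to infinity gives $Q_{\Sigma_0}\varphi-\varepsilon\le\sup_WE\varphi(UW)$. ∎

**Lower bounds.** We may assume $n=o(T)$. This is automatic in (ii), and in (i) we can replace $n$ by $\min(n,\lfloor T^{0.9}\rfloor)$. Let $r=\lfloor(\min_sp_s-T)/2\rfloor$, so that $n=o(r)$. In (i), replace $k$ by $\min(k,r)\asymp k$; then $\mu_T\to\infty$. In (ii), $k=o(r)$. Choose $b\to\infty$ so slowly that $b=o(\mu_T)$ in (i) and $b\sqrt{k/r}\to0$ in (ii).

Let $\Sigma_0$ be the identity, except for $k$ disjoint cross-continent pairs with correlation $\rho$. Each continent has at least $r$ unpaired assets. Let $\widehat C_s$ be the $n\times n$ second-moment matrix of $r$ unpaired rows of the output. If $Z_1,Z_2$ are the $k\times n$ paired rows, put
$$
\zeta=\frac{Z_1-Z_2}{\sqrt{2(1-\rho)}},\qquad\xi=\frac{Z_1+Z_2}{\sqrt{2(1+\rho)}},\qquad\Lambda=\frac{\theta_1(\|\zeta\|_F^2-kn)-\theta(\|\xi\|_F^2-kn)}{\sqrt{2kn(\theta_1^2+\theta^2)}},
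$$
where $\theta\in\{0,\theta_2\}$ is chosen below. Let $\mathcal O$ be the open set on which
$$
\max_s\|\widehat C_s-I\|<(n/r)^{1/4},\qquad\big|\tfrac12\mathrm{tr}(\widehat C_1+\widehat C_2)-n\big|<b\sqrt{n/r},\qquad\Lambda<\mu_T/2 .
$$
By (F2) and the central limit theorem, $Q_{\Sigma_0}(\mathcal O)=\Phi(\mu_T/2)+o(1)$.

Consider any sequence of filters for which $P(UW\in\mathcal O)$ stays away from zero. Put $C_s=W_s'W_s$ and $\bar C=(C_1+C_2)/2$. The unpaired rows are i.i.d. $\mathcal N(0,C_s)$. By (F2) and Chebyshev's inequality, the first two conditions force
$$
\|C_s-I\|\to0,\qquad|\mathrm{tr}\,\bar C-n|\le2b\sqrt{n/r}.
$$
The rows of $\zeta$ have covariance $\bar C+\theta_1\mathbf G$, and those of $\xi$ have covariance $\bar C-\theta_2\mathbf G$, where
$$
\mathbf G=\frac12\begin{pmatrix}W_1\\W_2\end{pmatrix}'\begin{pmatrix}I&-\Gamma\\-\Gamma'&I\end{pmatrix}\begin{pmatrix}W_1\\W_2\end{pmatrix}.
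$$
The middle matrix has eigenvalues $1\pm\gamma_j$. By the Courant–Fischer theorem, $\mathbf G\succeq\mathbf G_0$ for a matrix $\mathbf G_0$ with eigenvalues $\lambda_{\min}(\bar C)e_j$, $j\le n$. After passing to a subsequence, there are two cases.

*Case 1: $\mu_T\to\infty$ or $\rho\to1$.* Take $\theta=0$. By (F3), replacing $\mathbf G$ with $\mathbf G_0$ can only increase $P(\Lambda<\mu_T/2)$. After this replacement,
$$
E\Lambda=\{1+o(1)\}\,\mu_T\,\frac{\theta_1}{\sqrt{\theta_1^2+\theta_2^2}}+O(b\sqrt{k/r}),\qquad\|\theta_1\mathbf G_0\|=O\Big(\frac{\mu_T}{\sqrt{kn}}\Big).
$$
If $\mu_T\to\infty$, the mean eventually exceeds $0.7\mu_T$ and the standard deviation is $o(\mu_T)$, so the probability tends to zero. If $\mu_T\to\mu$ and $\rho\to1$, Lyapunov's theorem gives $\Lambda\Rightarrow\mathcal N(\mu,1)$.

*Case 2: $\mu_T\to\mu$ and $\rho$ stays away from one.* Take $\theta=\theta_2$. The covariance $V$ of a row of $(\zeta,\xi)$ has bounded norm, so $\Lambda$ has bounded variance. Its mean is
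$$
\{k(\theta_1^2+\theta_2^2)/(2n)\}^{1/2}\,\mathrm{tr}\,\mathbf G+o(1)\ge\mu+o(1).
$$
If the mean diverges, Chebyshev's inequality gives $P(\Lambda<\mu_T/2)\to0$. If it is bounded, then $\mathrm{tr}\,\mathbf G=O(\sqrt n)$. Since $\|\Gamma W_2-W_1\|_F^2\le2\,\mathrm{tr}\,\mathbf G$, we obtain $\|W_1'\Gamma W_2-I\|_F^2=o(n)$, and hence $\|V-I\|_F^2=o(n)$. So the variance of $\Lambda$ tends to one, and Lyapunov's theorem applies.

In all cases, $\sup_WP(UW\in\mathcal O)\le\Phi(-\mu_T/2)+o(1)$. Lemma A.3 gives both lower bounds.

**Upper bound in (ii).** Let $a_j,b_j$ be the left and right singular vectors of $\Gamma$. Output $(Y_1a_j,Y_2b_j)$, $j\le n$, in uniformly random order. Before shuffling, these vectors are independent, and the $j$th has covariance $\Sigma$ with its off-diagonal blocks multiplied by $\gamma_j$.

Take any sequence in $\mathcal U$ and pass to canonical coordinates in which the target is standard normal. Given the permutation $\pi$, the entries are independent with variances $1+\vartheta_ie_{\pi(j)}$. Each canonical correlation $\varrho$ contributes the values $\vartheta_i=\varrho/(1-\varrho)$ and $\vartheta_i=-\varrho/(1+\varrho)$, and all other $\vartheta_i$ vanish. Put $\Theta^2=\sum_i\vartheta_i^2\le k(\theta_1^2+\theta_2^2)$ and $\bar e=g_n/n$. Then $\max_{j\le n}e_j\le C\bar e$ and
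$$
\sigma^2:=\Theta^2n\bar e^2/2\le\mu^2+o(1).
$$

Let $\ell_\pi$ be the likelihood ratio relative to the target, and let $\ell_*$ be the ratio with every $e_j$ replaced by $\bar e$. Under the target,
$$
E\,\ell_\pi\ell_{\pi'}=\prod_{i,j}\big(1-\vartheta_i^2e_{\pi(j)}e_{\pi'(j)}\big)^{-1/2}=\exp\Big\{\frac{\Theta^2}2\sum_je_{\pi(j)}e_{\pi'(j)}+o(1)\Big\}.
$$
Similarly, $E\ell_\pi\ell_*$ and $E\ell_*^2$ equal $e^{\sigma^2+o(1)}$. For independent uniform permutations, the leading term of the exponent is bounded, has mean $\sigma^2$, and has variance $O(1/n)$. Hence the average of $\ell_\pi$ over $\pi$ is within $o(1)$ of $\ell_*$ in $L^2$.

Finally, $\max_i|\vartheta_i|\bar e\to0$, so $\log\ell_*$ is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$. The error is therefore $2\Phi(\sigma/2)-1+o(1)\le2\Phi(\mu/2)-1+o(1)$. ∎

### A.6 Proof of Proposition 3.2

We may assume $n\le T$. Let $\lambda=1/5$ and draw $\beta\sim\mathcal N(0,\lambda I/p_1)$. Then $\|\beta\|^2=\lambda+O_P(p_1^{-1/2})$, so $\|\beta\|\le1/2$ with probability tending to one.

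After rotating time by the singular vectors of $\Gamma$, the informative data are a standard Gaussian $p_1\times T$ matrix $\mathbf X=(x_1,\dots,x_T)$ and the variables $\gamma_j\beta'x_j+\mathcal N(0,1-\gamma_j^2\|\beta\|^2)$. By (F1), replacing $\|\beta\|^2$ with $\lambda$ in these variances costs $o(1)$ in total variation. The posterior of $\beta$ is then Gaussian with precision
$$
\Omega=(p_1/\lambda)I+\mathbf X\,\mathrm{diag}\{\gamma_j^2/(1-\lambda\gamma_j^2)\}\,\mathbf X'.
$$
Put $\varepsilon=10\sqrt{T/p_1}$. By (F2), with probability tending to one, the $j$th largest eigenvalue of $\Omega$ is at most $(1+\varepsilon)p_1/\{\lambda(1-\lambda\gamma_j^2)\}$ for all $j\le T$.

Let $Z$ be the $p_1\times n$ output for continent 1, and let $z\in\mathbb R^n$ be the output for the first asset of continent 2. Consider the event
$$
Z'Z\succeq(1-\varepsilon)p_1I,\qquad\|Z'\beta-\lambda z\|^2\le\lambda(1-\lambda)n+\lambda^2g_n/2 .
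$$
By (A.7) and the assumption on $n$, we have $g_n\gg\sqrt n+n\varepsilon$. Under the target, the squared norm is $\lambda(1-\lambda)n+O_P(\sqrt n)$, so the event has probability tending to one.

Under any kernel, the output is independent of $\beta$ given the data. So $Z'\beta-\lambda z$ is conditionally Gaussian with covariance $Z'\Omega^{-1}Z$. When the first inequality of the event holds, the $j$th smallest eigenvalue of this matrix is at least $(1-2\varepsilon)\lambda(1-\lambda\gamma_j^2)$. By (F3), the squared norm then stochastically dominates a variable with variance $O(n)$ and mean at least $(1-2\varepsilon)\{\lambda(1-\lambda)n+\lambda^2g_n\}$. Hence the event has probability tending to zero. ∎
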